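\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcsr}{\mathcal{F}_{\mathrm{csr}}}
\newcommand{\dis}{\mathrm{DIS}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of Active Learning for Cost-Sensitive Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization theorem for COAL, the
cost-sensitive active learner of Krishnamurthy, Agarwal, Huang, Daum\'e and
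Langford. The algorithm is unchanged, the regression class need not be convex,
and the constants improve. The difficult part of the original analysis is a
uniform martingale inequality, obtained by sequential symmetrization. We prove
the same inequality from Jensen's inequality, Sauer's lemma and the estimate
$e^t\le 1+t+t^2$. A pointwise bound on the squared regret then gives the
theorem. The three label complexity bounds follow from one more lemma, under a
condition on the query rule that the original proofs use implicitly. We show
that this condition cannot be dropped from the high-noise bound.
\end{abstract}

\section{Introduction}

An active learner chooses its queries in light of the answers it has already
received. Its training data are therefore dependent even when the examples are
i.i.d., and uniform convergence for dependent data is usually proved with
tree-indexed processes. How much of this machinery does the analysis of an
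active learner need?

We consider this question for Cost Overlapped Active Learning (COAL), due to
\citet{K}. COAL fits a least squares regressor to the cost of each of $K$
labels, using a class of pseudo-dimension $d$. It requests a cost when the label
is a candidate for the best one and its cost is still uncertain. The main
statistical theorem of \cite{K} says that, with probability $1-\delta$, the
excess cost after every round $i\le n$ is at most
\begin{equation}\label{eq:original}
\inf_{\zeta>0}\Big\{\zeta P_\zeta+\frac{32K\nu_n}{\zeta i}\Big\},
\qquad
\nu_n\triangleq 324\big(d\log n+\log(8Ke(d+1)n^2/\delta)\big).
\end{equation}
Here $P_\zeta$ is the probability that the two smallest expected costs are
within $\zeta$ of each other.

With Sauer's lemma as the only outside result, we prove the following.
\begin{enumerate}
\item The bound~\eqref{eq:original} holds with $17$ in place of $32$, for every
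  regressor in the version space at once (Theorem~\ref{thm:gen}). This includes
  the fast rates under low noise (Corollary~\ref{cor:noise}).
\item The uniform Freedman-type inequality behind~\eqref{eq:original} holds in
  its full generality, with a smaller constant (Theorem~\ref{thm:dev}).
\item The label complexity bounds of \cite{K} hold in all three noise regimes,
  provided each candidate label is predicted by some member of the version
  space (Theorem~\ref{thm:label}). The original proofs also rely on this
  property. It does not follow from the stated accuracy of the cost ranges
  (Subsection~\ref{sec:example}).
\end{enumerate}
Our subject is the statistical analysis, and we do not revisit the running time
of COAL.

The main idea is to generate the data in two stages. First draw $n$ pairs of
instances. Then, in round $j$, let a fair coin decide which member of the $j$th
pair the learner sees. Given all the pairs, the learner is running on a known
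domain of $2n$ points, where the class is finite up to a negligible error. The
coins are still independent and fair, so an ordinary supermartingale and a union
bound apply. We never exchange a real example with a ghost example, so we never
have to track what such an exchange does to later queries.

\section{Related Work}

COAL belongs to disagreement-based active learning, surveyed by
\citet{Hanneke}. We discuss only work that bears on its proof.

Uniform laws for martingales are generally proved by sequential
symmetrization~\cite{RST}. The proof in \cite{K} combines this technique with
the offset processes of \citet{LRS}, and \citet{ZN} reuse the resulting
inequality. Tree processes also drive the analyses of policy learning from
adaptively collected data in \cite{Zhan,Jin}. Other work changes the algorithm
so that the sampling rule is frozen within epochs~\cite{Foster,Ganju}, which
does not give a theorem about COAL. We know of no earlier simplification of the
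proof of~\eqref{eq:original} or of the inequality behind it.

Our ingredients are classical. Conditioning on a double sample goes back to
\citet{VC}, and \citet{Catoni} develops it with exponential moments. The
description by pairs and selector bits is that of \citet{SZ}. Bounding the
second moment of the excess square loss by its mean is the standard treatment
of finite classes, as in \citet{Agarwal}. Our contribution is to observe that
these tools already suffice for adaptive queries.

\paragraph{Advances over \citet{K}.}
Their deviation bound takes four lemmata: a passage to a tangent sequence by
Chebyshev's inequality, a backward symmetrization with interleaved suprema, a
finite-class bound for the resulting tree process, and a discretization. It
ends with Haussler's packing theorem~\cite{Haussler}. We keep a ghost sample and
a discretization, but need no symmetrization, tree process, Chebyshev step or
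packing theorem. One calculation handles both tails. Their passage from square
loss to cost has three cases and is applied separately to the empirical
minimizer and to the version space. We replace it by one inequality for the
squared regret, applied once. Our Lemma~\ref{lem:version} is their argument in
condensed form, and the label complexity proof follows their use of the
disagreement coefficients.

\paragraph{Comparison with \citet{FF}.}
This recent paper also brings pairs and selector bits to sequential problems,
including importance-weighted active learning. It allows the distribution of a
pair to depend on the history, conditions on one pair at a time, and bounds
expected generalization gaps by sums of mutual information terms. Our instances
are i.i.d., so we can condition on all pairs in advance. This is what makes
Sauer's lemma applicable and yields a high-probability bound that is uniform
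over the class.

\section{Problem Setting and Notation}

Let $(x_1,c_1),\dots,(x_n,c_n)$ be i.i.d.\ from a distribution $\Dcal$ on
$\Xcal\times[0,1]^K$. Predicting $y\in[K]$ on the $j$th example costs $c_j(y)$.
We take $K\ge2$, $\delta<1/e$ and $n\ge2$. (For $n=1$,
Theorems~\ref{thm:gen} and~\ref{thm:dev} are trivial.)

Fix a class $\Gcal$ of functions from $\Xcal$ to $[0,1]$ and put
$\Fcal\triangleq\Gcal^K$. For $f\in\Fcal$, let $h_f(x)$ be the label minimizing
$f(x;\cdot)$, with ties broken in a fixed order. We assume throughout that
empirical minimizers exist and that suprema are measurable.

\begin{assum}[Realizability]\label{as:real}
The function $f^\star(x;y)\triangleq\EE[c(y)\mid x]$ belongs to $\Fcal$.
\end{assum}

\begin{assum}[Pseudo-dimension]\label{as:pdim}
The class $\{(x,\xi)\mapsto\one\{g(x)>\xi\}:g\in\Gcal\}$ has VC dimension
$d<\infty$.
\end{assum}

These two assumptions are in force everywhere. We use the second through
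Sauer's lemma~\cite{Sauer,VC}: a binary class of VC dimension $d$ has at most
$(N+1)^d$ distinct restrictions to any $N$ points.

Write $y^\star(x)\triangleq h_{f^\star}(x)$. The regret of $f$ at $x$ and the
margin at $x$ are
\[
\rho_f(x)\triangleq f^\star(x;h_f(x))-f^\star(x;y^\star(x)),\qquad
\mar(x)\triangleq\min_{y\ne y^\star(x)}f^\star(x;y)-f^\star(x;y^\star(x)).
\]
The symbols $\EE_x$ and $\PP_x$ integrate over a fresh instance, with everything
else held fixed. Thus $\EE_x\rho_f(x)$ is the excess cost
$\EE_{x,c}[c(h_f(x))-c(h_{f^\star}(x))]$. For $F\subset\Fcal$, the cost range is
$\gamma(x,y,F)\triangleq\sup_{f,f'\in F}\big(f(x;y)-f'(x;y)\big)$. Finally,
$L_1$ counts the rounds with at least one query and $L_2$ counts all queries.

\section{Cost Overlapped Active Learning}

We recall the algorithm of \cite{K}. It has a parameter $\nu$, and we allow any
value
\begin{equation}\label{eq:nu}
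\nu\ \ge\ 100\,d\log n+25\log(8Kn^2/\delta).
\end{equation}
The original choice $\nu=\nu_n$ satisfies this.

Let $Q_j(x;y)\in\{0,1\}$ indicate whether label $y$ would be queried if $x$
arrived in round $j$. The function $Q_j$ is determined by the first $j-1$
examples. Put
\[
\widehat S_i(g;y)\triangleq\sum_{j<i}Q_j(x_j;y)\big(g(x_j)-c_j(y)\big)^2,
\qquad \psi_i\triangleq1/\sqrt i,\qquad \Gcal_0(y)\triangleq\Gcal .
\]
Round $i$ has four steps.
\begin{enumerate}
\item For each $y$, find a minimizer $g_{i,y}$ of $\widehat S_i(\cdot;y)$ over
  $\Gcal$. The current regressor is $f_i\triangleq(g_{i,y})_{y\in[K]}$.
\item Define the version space $\Fcal_i\triangleq\prod_y\Gcal_i(y)$,
  where\footnote{In this normalization the radius in \cite{K} is
  $3\min\{\nu,i-1\}$. It defines the same set, because
  $0\le\widehat S_i\le i-1$. If $\Fcal_i$ is ever empty, we let the algorithm
  stop querying.}
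  \[
  \Gcal_i(y)\triangleq\{g\in\Gcal_{i-1}(y):
  \widehat S_i(g;y)\le\widehat S_i(g_{i,y};y)+3\nu\}.
  \]
\item On receiving $x$, compute for each $y$ an interval
  $[\hat c_-(y),\hat c_+(y)]$ of possible costs, with length $\hat\gamma(y)$.
  The candidate labels are
  $Y_i(x)\triangleq\{y:\hat c_-(y)\le\min_{y'}\hat c_+(y')\}$.
\item Query $y$ exactly when $|Y_i(x)|>1$, $y\in Y_i(x)$ and
  $\hat\gamma(y)>\psi_i$.
\end{enumerate}
Steps 1 and 2 also define $f_{n+1}$ and $\Fcal_{n+1}$. The subroutine in Step 3
is specified by two properties:
\begin{align}
&\hat c_-(y)\le g(x)\le\hat c_+(y)\quad\text{for all }g\in\Gcal_i(y),
\label{eq:valid}\\
&\hat c_-(y)\ge\inf_{g\in\Gcal_i(y)}g(x)-\psi_i/4,\qquad
 \hat c_+(y)\le\sup_{g\in\Gcal_i(y)}g(x)+\psi_i/4.\label{eq:accurate}
\end{align}

\begin{remark}
The generalization bound uses only~\eqref{eq:valid}, which can be read off the
subroutines of \cite{K}. Write the constraints defining $\Gcal_i(y)$ as
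$v_j(g)\le0$. Their \textsc{MaxCost} returns $1-\sqrt a$, where either $a=0$ or
it has found positive weights with
$\mu_0\big((1-g(x))^2-a\big)+\sum_j\mu_jv_j(g)\ge0$ for all $g\in\Gcal$. In both
cases $g(x)\le1-\sqrt a$ on $\Gcal_i(y)$. The argument for \textsc{MinCost} is
symmetric.
\end{remark}

\section{Generalization Analysis}

The noise enters through $P_\zeta\triangleq\PP_x[\mar(x)\le\zeta]$. Following
\cite{K}, we single out two favorable cases, neither of which is needed for the
theorem.

\begin{assum}[Massart noise]\label{as:massart}
For some $\tau>0$, $\mar(x)\ge\tau$ almost surely.
\end{assum}

\begin{assum}[Tsybakov noise]\label{as:tsy}
For some $\tau_0,\alpha,\beta>0$, $P_\zeta\le\beta\zeta^\alpha$ whenever
$0\le\zeta\le\tau_0$.
\end{assum}

\begin{theorem}\label{thm:gen}
Run COAL with $\nu$ as in~\eqref{eq:nu} and intervals
satisfying~\eqref{eq:valid}. With probability at least $1-\delta$, for all
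$i\in[n]$ we have $f_{i+1}\in\Fcal_{i+1}$, and every $f\in\Fcal_{i+1}$ satisfies
\[
\EE_{x,c}\big[c(h_f(x))-c(h_{f^\star}(x))\big]
\le\inf_{\zeta>0}\Big\{\zeta P_\zeta+\frac{17K\nu}{\zeta i}\Big\}.
\]
\end{theorem}

Taking $\nu=\nu_n$ and $f=f_{i+1}$ gives~\eqref{eq:original}, the theorem of
\cite[Section 5]{K}.

\begin{corollary}\label{cor:noise}
On the same event, the excess cost of $f_{i+1}$ is at most $17K\nu/(i\tau)$
under Assumption~\ref{as:massart}. Under Assumption~\ref{as:tsy} it is at most
$2\beta^{\frac1{\alpha+2}}(17K\nu/i)^{\frac{\alpha+1}{\alpha+2}}$ once
$i\ge17K\nu/(\beta\tau_0^{\alpha+2})$.
\end{corollary}

\section{Label Complexity Analysis}

The number of queries is controlled by the two coefficients introduced in
\cite{K}.

\begin{definition}[Disagreement coefficients]\label{def:theta}
Let $\Fcsr(r)\triangleq\{f\in\Fcal:\EE_x\rho_f(x)\le r\}$. Let $\dis(r,y)$ be
the set of $x$ for which some $f,f'\in\Fcsr(r)$ have
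$h_f(x)=y\ne h_{f'}(x)$, and put
$D_y(r,\psi)\triangleq\{x\in\dis(r,y):\gamma(x,y,\Fcsr(r))>\psi\}$. Then
\[
\theta_1\triangleq\sup_{\psi,r>0}\frac\psi r\,\PP_x\Big[\bigcup_yD_y(r,\psi)\Big],
\qquad
\theta_2\triangleq\sup_{\psi,r>0}\frac\psi r\sum_y\PP_x\big[D_y(r,\psi)\big].
\]
\end{definition}

To charge a query to $\dis(r,y)$, one needs classifiers that actually disagree.

\begin{assum}[Witnessed candidates]\label{as:witness}
Every $y\in Y_i(x)$ equals $h_f(x)$ for some $f\in\Fcal_i$.
\end{assum}

The label complexity proofs in \cite{K} obtain such an $f$ by minimizing
coordinate $y$ at $x$ and maximizing all other coordinates. This works when the
endpoints are exact and attained, and no lower endpoint equals the upper
endpoint of another label.\footnote{Such ties can be settled in Step 3 by the
order used in $h_f$. Our proofs are unaffected, since the resulting candidate
set still contains $h_f(x)$ for all $f\in\Fcal_i$.} Approximate intervals,
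however, can overlap when the exact ones do not. We therefore state the property
as an assumption.

\begin{theorem}\label{thm:label}
Suppose that~\eqref{eq:nu}, \eqref{eq:valid}, \eqref{eq:accurate} and
Assumption~\ref{as:witness} hold. With probability at least $1-\delta$,
\[
L_1=O\big(n\theta_1\sqrt{K\nu}+\log(1/\delta)\big),\qquad
L_2=O\big(n\theta_2\sqrt{K\nu}+K\log(1/\delta)\big).
\]
Moreover $L_2\le KL_1$, and on the same event
\begin{align*}
L_1&=O\Big(\frac{K\nu\log n}{\tau^2}\,\theta_1+\log(1/\delta)\Big)
&&\text{under Assumption~\ref{as:massart},}\\
L_1&=O\Big(\theta_1^{\frac\alpha{\alpha+1}}(K\nu)^{\frac\alpha{\alpha+2}}
n^{\frac2{\alpha+2}}+\log(1/\delta)\Big)
&&\text{under Assumption~\ref{as:tsy}.}
\end{align*}
The last constant depends on $(\tau_0,\alpha,\beta)$, and the others are
absolute.
\end{theorem}

With $\nu=\nu_n$, these are the bounds in the three theorems of
\cite[Section 6]{K}.

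\subsection{An Example}\label{sec:example}

We show that the first bound can fail without Assumption~\ref{as:witness}, even
for a compact convex class. Nothing else in the paper depends on this example.

Fix $\delta$, take $n$ large, and let $K=2$, $\nu=\nu_n$ and $w=n^{-1/2}$. Let
$x\in[w,1]$ satisfy $\PP[x>t]=w/t$ for $w\le t<1$, and let $c=(0,x)$. Take
$\Gcal=\{x\mapsto\lambda x:\lambda\in[0,1]\}$, so $d=1$. Every $h_f$ is
constant, with excess cost $0$ or $\EE x=w(1+\log(1/w))$. Hence $\dis(r,y)$ is
empty for $r<\EE x$. Cost ranges at $x$ are at most $x$, and
$\psi\,\PP[x>\psi]\le w$ for all $\psi$. So $\theta_1\le w/\EE x\le2/\log n$,
and the bound would give $L_1=O(n/\sqrt{\log n})$.

Now move every exact endpoint outward by $\psi_i/4$, as~\eqref{eq:valid}
and~\eqref{eq:accurate} permit. Let $T_i$ be the sum of $x_j^2$ over rounds
$j<i$ with a query, and let $\epsilon_i=\min\{1,\sqrt{3\nu/T_i}\}$. By
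induction, the exact intervals are $[0,\epsilon_ix]$ and
$[(1-\epsilon_i)x,x]$, and the two labels are queried together. A query occurs
precisely when
\[
(1-2\epsilon_i)x\le\psi_i/2<\epsilon_ix .
\]
If $T_i\ge15\nu$ then $\epsilon_i<0.45$, so a query requires $x^2\le25/i$. Thus
$T_i\le15\nu+1+25(1+\log n)\le16\nu$ in every round, and $\epsilon_i\ge2/5$.
Consequently every $x_i\in(\frac54\psi_i,\frac52\psi_i]$ causes a query. These
events are independent and have probability $\frac25\sqrt{i/n}$ for
$7\le i\le n$. Their expected number is $(\frac4{15}+o(1))n$, so $L_1\ge n/4$
with probability tending to one.

The example concerns the stated guarantee of the subroutine. We do not claim
that the particular implementation in \cite{K} makes errors this large.

\section{Proofs}

We first state a deviation bound and three deterministic lemmata, and then
deduce the theorems. The supporting results are proved in full in the two
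appendices.

\subsection{Supporting Results}

\paragraph{A deviation bound.}
For a label $y$ and $g\in\Gcal$, define
\begin{align*}
M_j(g;y)&\triangleq Q_j(x_j;y)\big[(g(x_j)-c_j(y))^2-(f^\star(x_j;y)-c_j(y))^2\big],\\
m_j(g,x;y)&\triangleq Q_j(x;y)\big(g(x)-f^\star(x;y)\big)^2,
\qquad V_j(g;y)\triangleq\EE_x\,m_j(g,x;y).
\end{align*}
By realizability, $V_j$ is the conditional mean of $M_j$ given the first $j-1$
examples.

\begin{theorem}\label{thm:dev}
Let each $Q_j$ be any query rule determined by the first $j-1$ examples, and let
$\nu$ satisfy~\eqref{eq:nu}. With probability at least $1-\delta/2$, for all
$g\in\Gcal$, $y\in[K]$ and intervals $I\subset[n]$,
\begin{equation}\label{eq:dev}
\frac12\sum_{j\in I}V_j(g;y)-\nu\ \le\ \sum_{j\in I}M_j(g;y)\ \le\
\frac32\sum_{j\in I}V_j(g;y)+\nu .
\end{equation}
\end{theorem}

This contains the inequality of \cite[Section 8.1]{K}. Only its left half is
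used below.

\paragraph{Other Lemmata.}
The first lemma describes the version space.

\begin{lemma}\label{lem:version}
If~\eqref{eq:dev} holds, then for $0\le i\le n$ both $f^\star$ and $f_{i+1}$ lie
in $\Fcal_{i+1}$, and $\sum_{j\le i}V_j(g;y)\le8\nu$ for all $y$ and all
$g\in\Gcal_{i+1}(y)$.
\end{lemma}

The second says that a costly mistake shows up in the queried square loss.

\begin{lemma}\label{lem:point}
If $f,f^\star\in\Fcal_j$, then for every $x$,
\[
\rho_f(x)^2\le\frac4j+2\sum_ym_j\big(f(\cdot;y),x;y\big).
\]
\end{lemma}

The third is needed only for label complexity. Let
$p_i\triangleq\EE_x\max_yQ_i(x;y)$ and $q_i\triangleq\EE_x\sum_yQ_i(x;y)$.

\begin{lemma}\label{lem:query}
In the setting of Theorem~\ref{thm:label}, suppose that
$f^\star\in\Fcal_i\subset\Fcsr(r)$ with $r>0$. Then for every $\zeta>0$,
\[
p_i\le2\theta_1r/\psi_i,\qquad q_i\le2\theta_2r/\psi_i,\qquad
p_i\le P_\zeta+4\theta_1r/\zeta .
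\]
\end{lemma}

\subsection{Proof of the Generalization Bound}

Assume~\eqref{eq:dev} and let $f\in\Fcal_{i+1}$. By Lemma~\ref{lem:version},
$f_{i+1}$ and $f^\star$ belong to this set. The version spaces are nested, so
Lemma~\ref{lem:point} applies to $f$ in every round $j\le i$. Integrate over
$x$, sum over $j$, and use the last claim of Lemma~\ref{lem:version}:
\[
i\,\EE_x\rho_f(x)^2\le4(1+\log i)+2\sum_y\sum_{j\le i}V_j(f(\cdot;y);y)
\le\nu+16K\nu\le17K\nu .
\]
If $0<\rho_f(x)\le\zeta$ then $\mar(x)\le\zeta$. Therefore
\[
\rho_f(x)\le\zeta\,\one\{\mar(x)\le\zeta\}+\rho_f(x)^2/\zeta
\]
for all $x$ and $\zeta>0$. Applying $\EE_x$ proves Theorem~\ref{thm:gen}. \qed

\paragraph{Proof of Corollary~\ref{cor:noise}.}
In the Massart case $P_\zeta=0$ for $\zeta<\tau$, and we let
$\zeta\uparrow\tau$. In the Tsybakov case take
$\zeta=(17K\nu/(\beta i))^{1/(\alpha+2)}\le\tau_0$. \qed

\subsection{Proof of the Label Complexity Bounds}

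Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. Since
$e^t\le1+2t$ on $[0,1]$, we have $\EE\exp\sum_i(X_i-2\bar X_i)\le1$. Apply
Markov's inequality with $X_i=\max_yQ_i(x_i;y)$ and with
$X_i=\frac1K\sum_yQ_i(x_i;y)$. With probability at least $1-\delta/2$,
\[
L_1\le2\sum_ip_i+\log(4/\delta),\qquad L_2\le2\sum_iq_i+K\log(4/\delta).
\]
Assume also~\eqref{eq:dev}. Put $a_i=34K\nu/i$ and
$r_i=\inf_{\zeta>0}\{\zeta P_\zeta+a_i/\zeta\}$. Since $P_\zeta=1$ for
$\zeta\ge1$, we have $r_i\ge\min\{1,a_i\}>0$. Then
$f^\star\in\Fcal_i\subset\Fcsr(r_i)$ for all $i$. For $i\ge2$ this follows from
the preceding proof and $i-1\ge i/2$, and for $i=1$ it follows from $r_1\ge1$.
We apply Lemma~\ref{lem:query} in each regime.

\emph{No noise assumption.} As $P_\zeta\le1$, we have $r_i\le2\sqrt{a_i}$. So
$p_i\le4\theta_1\sqrt{34K\nu}$ and $q_i\le4\theta_2\sqrt{34K\nu}$.

\emph{Massart noise.} Letting $\zeta\uparrow\tau$ gives $r_i\le a_i/\tau$, and
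then $p_i\le4\theta_1a_i/\tau^2$.

\emph{Tsybakov noise.} With $B=\max\{\beta,\tau_0^{-\alpha}\}$ we have
$P_\zeta\le B\zeta^\alpha$ for all $\zeta>0$. Taking $\zeta=a_i^{1/(\alpha+2)}$
gives $r_i\le(B+1)a_i^{(\alpha+1)/(\alpha+2)}$. If $\theta_1=0$ then $p_i=0$.
Otherwise take $\zeta=(\theta_1r_i)^{1/(\alpha+1)}$ in Lemma~\ref{lem:query} to
get
\[
p_i\le(B+4)(\theta_1r_i)^{\frac\alpha{\alpha+1}}
=O\Big(\theta_1^{\frac\alpha{\alpha+1}}(K\nu/i)^{\frac\alpha{\alpha+2}}\Big).
\]
Summing over $i\le n$ in each case proves Theorem~\ref{thm:label}. \qed

\section{Discussion}

The analysis of COAL needs no sequential symmetrization because the learner
controls only which costs it observes, and has no influence on the instances.
A finite set containing all the instances can thus be fixed in advance, with
enough randomness left over to compare empirical and population losses.

One question remains open. We do not know whether, for convex classes, the two
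low-noise label complexity bounds hold under~\eqref{eq:valid}
and~\eqref{eq:accurate} without Assumption~\ref{as:witness}. The generalization
theorem and the deviation bound do not involve that assumption.

\appendix

\section{Proof of Theorem~\ref{thm:dev}}

Fix a label $y$, an interval $I$ and a sign $s\in\{-1,+1\}$. We drop $y$ from
the notation and write $g^\star=f^\star(\cdot;y)$. The two halves
of~\eqref{eq:dev} say that
\[
Z\triangleq\sup_{g\in\Gcal}\sum_{j\in I}\big[sM_j(g)-(s+\tfrac12)V_j(g)\big]
\]
is at most $\nu$ for both signs. We will show that
\begin{equation}\label{eq:mgf}
\EE\,e^{Z/25}\le2n^{4d}.
\end{equation}
There are at most $2Kn^2$ triples $(y,I,s)$. By Markov's inequality
and~\eqref{eq:nu}, the total failure probability is then at most
$4Kn^{4d+2}e^{-\nu/25}\le\delta/2$.

\paragraph{Step 1: pairs.}
Generate the data as follows. Draw $2n$ i.i.d.\ instances
$U=(u_j^0,u_j^1)_{j\le n}$ and independent fair bits $b_1,\dots,b_n$. Put
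$x_j=u_j^{b_j}$ and $x_j'=u_j^{1-b_j}$, and draw each cost vector independently
from its conditional law given $x_j$. The examples $(x_j,c_j)$ are i.i.d.\ from
$\Dcal$, and the $x_j'$ are independent of all of them. So $V_j(g)$ is the
conditional mean of $m_j(g,x_j')$ given all $n$ examples. Jensen's inequality
gives
\begin{equation}\label{eq:jensen}
\EE\,e^{Z/25}\le\EE\sup_{g\in\Gcal}\exp\Big(\frac1{25}\sum_{j\in I}W_j(g)\Big),
\qquad W_j(g)\triangleq sM_j(g)-(s+\tfrac12)\,m_j(g,x_j').
\end{equation}
From now on we condition on $U$.

\paragraph{Step 2: finitely many functions.}
Apply Sauer's lemma to the points $(u,k/n)$, where $u$ is one of the $2n$
instances and $0\le k<n$. The class has at most $(2n^2+1)^d\le n^{4d}$ threshold
patterns on these points. Let $\Gcal_U\subset\Gcal$ contain one function for
each pattern. Every $g\in\Gcal$ is within $1/n$ of its representative $g'$ on
all $2n$ instances. The square loss is $2$-Lipschitz on $[0,1]$ and
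$|s+\frac12|\le\frac32$, so $|W_j(g)-W_j(g')|\le5/n$. Hence
\begin{equation}\label{eq:net}
\sup_{g\in\Gcal}\exp\Big(\frac1{25}\sum_{j\in I}W_j(g)\Big)
\le e^{1/5}\sum_{g\in\Gcal_U}\exp\Big(\frac1{25}\sum_{j\in I}W_j(g)\Big).
\end{equation}

\paragraph{Step 3: one function.}
Fix $g\in\Gcal_U$. Let $\EE_j$ denote expectation given $U$ and the bits and
costs of the rounds before $j$. This information determines $Q_j$, and hence the
number
\[
\bar m\triangleq\tfrac12\big(m_j(g,u_j^0)+m_j(g,u_j^1)\big).
\]
The bit $b_j$ is still fair, so
$\EE_j\,m_j(g,x_j)=\EE_j\,m_j(g,x_j')=\bar m$. Next,
\[
M_j(g)=Q_j(x_j)\big(g(x_j)-g^\star(x_j)\big)\big(g(x_j)+g^\star(x_j)-2c_j\big).
\]
The last factor lies in $[-2,2]$, and its average over $c_j$ is
$g(x_j)-g^\star(x_j)$. Thus $M_j(g)^2\le4m_j(g,x_j)$ and
$\EE_jM_j(g)=\bar m$. Using $(a+b)^2\le2a^2+2b^2$ and $m_j^2\le m_j$, we get
\[
\EE_jW_j(g)=-\frac{\bar m}2,\qquad
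\EE_jW_j(g)^2\le2\cdot4\bar m+2\cdot\frac94\bar m=\frac{25}2\bar m .
\]
Since $|W_j(g)|\le\frac52$ and $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\EE_j\,e^{W_j(g)/25}\le1-\frac{\bar m}{50}+\frac{\bar m}{50}=1 .
\]
Apply this to the rounds of $I$ from last to first. Each summand on the right
of~\eqref{eq:net} then has mean at most $1$ given $U$. Together
with~\eqref{eq:jensen} and $e^{1/5}\le2$, this proves~\eqref{eq:mgf}. \qed

\section{Proofs of Lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:version}]
Fix $y$, write $g^\star=f^\star(\cdot;y)$, and let
\[
A_t(g)\triangleq\sum_{j\le t}M_j(g;y)
=\widehat S_{t+1}(g;y)-\widehat S_{t+1}(g^\star;y).
\]
Then $g\in\Gcal_{i+1}(y)$ exactly when $A_t(g)\le\min_\Gcal A_t+3\nu$ for all
$t\le i$. By~\eqref{eq:dev}, every sum of $M_j(g;y)$ over an interval is at
least $-\nu$. So if $A_i(g)\le0$, then for all $t\le i$,
\[
A_t(g)\le A_i(g)+\nu\le\nu\le\min_\Gcal A_t+2\nu .
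\]
This applies to $g^\star$ and to the minimizer $g_{i+1,y}$, which proves the
first claim. For the second, any $g\in\Gcal_{i+1}(y)$ has
$A_i(g)\le A_i(g^\star)+3\nu=3\nu$. Then~\eqref{eq:dev} gives
$\sum_{j\le i}V_j(g;y)\le2(3\nu+\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
Let $\hat y=h_f(x)$ and $y^\star=y^\star(x)$. We may assume that they differ.
By~\eqref{eq:valid},
\[
\hat c_-(\hat y)\le f(x;\hat y)\le f(x;y)\le\hat c_+(y)\quad\text{for all }y,
\]
so $\hat y\in Y_j(x)$. Likewise $y^\star\in Y_j(x)$, and hence $|Y_j(x)|>1$.
Each of these two labels is therefore either queried or has
$\hat\gamma\le\psi_j$. In both cases its error
$e(y)\triangleq f(x;y)-f^\star(x;y)$ satisfies
\[
e(y)^2\le\frac1j+m_j\big(f(\cdot;y),x;y\big).
\]
Finally, $f(x;\hat y)\le f(x;y^\star)$ implies
$0\le\rho_f(x)\le e(y^\star)-e(\hat y)$. Thus
$\rho_f(x)^2\le2e(y^\star)^2+2e(\hat y)^2$, and the claim follows.
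\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:query}]
Suppose $y$ is queried at $x$. Then $Y_i(x)$ contains $y$ and another label, so
$x\in\dis(r,y)$ by Assumption~\ref{as:witness}. By~\eqref{eq:accurate} and
$\hat\gamma(y)>\psi_i$,
\[
\gamma(x,y,\Fcsr(r))\ge\hat\gamma(y)-\psi_i/2>\hat\gamma(y)/2>\psi_i/2 .
\]
So $x\in D_y(r,\psi_i/2)$, and Definition~\ref{def:theta} gives the first two
bounds.

If any label is queried, so is the candidate $y$ with the longest interval. As
in the previous proof, $y^\star=y^\star(x)$ is a candidate. There is another
candidate $y'$, and $\hat c_-(y')\le\hat c_+(y^\star)$. Therefore
\[
\mar(x)\le\hat c_+(y')-\hat c_-(y^\star)
\le\hat\gamma(y')+\hat\gamma(y^\star)\le2\hat\gamma(y).
\]
Thus either $\mar(x)\le\zeta$ or $x\in D_y(r,\zeta/4)$, which gives the third
bound.
\end{proof}

\end{document}
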